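# The critical rank of inverse barrier functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *The inverse barrier function of rank $r$ and its $r$-paths change when constraints are rescaled or redundant ones are added. We ask how good this barrier becomes when the feasible region is written in the best possible way, allowing infinitely many redundant linear inequalities. We measure quality by the smallest parameter of a self-concordant barrier that is an increasing function of the inverse barrier.*

*In dimension $d\ge2$ the answer changes at the rank $(d-1)/2$. Above this rank every convex body has such a barrier, with a parameter depending only on $d$ and $r$. Below it some convex body has none. For comparison, the universal barrier of Nesterov and Nemirovskii has rank $d$.*

*For fixed $d$ and $r\le(d-1)/2$, polytopes with $n$ facets admit the parameter $n^{1-2r/(d-1)+o(1)}$. This exponent is optimal if $r=0$ or $r\ge(d-3)/2$. So in fixed dimension every positive rank has a better worst case than the logarithm, by a power of $n$. The upper bounds are existence results.*

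**Keywords:** Linear programming, interior point method, inverse barrier function, redundant constraints, self-concordance, universal barrier.

## 1. INTRODUCTION

Most interior point methods for linear programming are built on the logarithmic barrier function. Its classical competitor is the inverse barrier of Carroll [4], developed by Fiacco and McCormick [8]. Den Hertog, Roos and Terlaky [5] studied the family $\sum x_i^{-r}$. They called $r$ the rank, and the curve of minimizers the $r$-path. For a suitably scaled problem with $n$ inequalities they obtained the iteration bound $O(\sqrt n\,(n/\epsilon)^{r/2}\ln(n/\epsilon))$. It increases with $r$, which points to the logarithm ($r=0$) as the best choice.

That comparison keeps the list of constraints fixed. But the barrier depends on the list, and not only on the feasible region. Deza, Nematollahi and Terlaky [6] showed how badly redundant constraints can distort the central path. Todd [17] and Tunçel and Todd [18] studied interior point methods when the list becomes infinite.

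Redundant constraints can also help. Nesterov and Nemirovskii [15] proved that every convex body $P\subset\mathbb R^d$ has a self-concordant barrier with parameter $O(d)$, and Lee and Yue [12] sharpened this to $d$. Their universal barrier is the logarithm of
$$\operatorname{vol}(P-y)^\circ=\frac1d\int_{\|a\|=1}\Big(\max_{z\in P}a^Tz-a^Ty\Big)^{-d}\,da. \tag{1}$$
This is an inverse barrier of rank $d$, taken over all supporting half-spaces. Other barriers with small parameter, such as those of Bubeck and Eldan [3] and of Lee and Sidford [11], are constructed in different ways.

This raises a question: *which rank is needed, if the feasible region may be described as we please?* Let $\nu_r(P)$ be the infimum of the parameters of self-concordant barriers for $P$ that are increasing functions of an inverse barrier of rank $r$. Let $\nu_r(d,n)$ be its supremum over $d$-dimensional polytopes with at most $n$ facets. Precise definitions are in Section 2. For $d\ge2$ and
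$$m=\frac{d-1}{2}$$
we prove the following.

* If $r>m$, then $\nu_r(P)\le 2^{O(d)}/\min\{1,r-m\}^2$ for every convex body $P$. If $r<m$, then $\nu_r(P)=\infty$ for some convex body $P$.
* If $0\le r\le m$, then $\nu_r(d,n)\le 2^{O(r+1)}d^4\,n^{1-r/m}\ln^2n$.
* For fixed $d$ and $r$, the exponent $1-r/m$ is optimal if $r=0$ or $m-1\le r\le m$. For fixed $d\ge3$ and any fixed $r\ge0$ we have $\nu_r(d,n)\ge n^{1-4r/(d-2)-o(1)}$.

So the rank in (1) can be halved, but it cannot be brought below $m$. We know of no earlier construction of rank near $m$ for general bodies. As an example, in dimension 3 the best logarithmic barrier has worst-case parameter $n^{1-o(1)}$. Carroll's barrier ($r=1$) achieves $O(\ln^2n)$, and the quadratic inverse barrier ($r=2$) achieves $O(1)$.

The number $m$ is familiar from the approximation of convex bodies by polytopes [7], and there is a rough reason for its appearance here. A sphere has about $\delta^{-m}$ disjoint caps of depth $\delta$. Each cap needs a barrier term of its own, and each term keeps a fraction $\delta^r$ of its size at the center. The main work is to show that no convex body needs a larger rank than this count suggests. We do this by a duality argument and Plancherel's theorem.

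Section 2 contains the definitions and reduces the upper bounds to an inequality for finitely many points. Section 3 proves that inequality. Section 4 derives the upper bounds and their consequence for path-following. Section 5 proves the lower bounds, and Section 6 lists what remains open.

*Notation:* A convex body is a compact convex set with nonempty interior, and $L^\circ$ is the polar of a set $L$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Throughout, $d\ge2$ and $D=d+1=2m+2$. The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections 2–4 they are absolute.

## 2. DESCRIPTIONS AND BARRIERS OF RANK $r$

Consider the problem
$$\max\{b^Ty: y\in P\},$$
where $P\subset\mathbb R^d$ is a convex body. A *valid inequality* is an affine function $\ell\not\equiv0$ that is nonnegative on $P$. A *description* is a nonzero finite Borel measure $\omega$ on a compact set of valid inequalities. Its inverse barrier function of rank $r$ is
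$$B(y)=\frac1r\int\ell(y)^{-r}\,d\omega(\ell)\quad(r>0),\qquad B(y)=-\int\ln\ell(y)\,d\omega(\ell)\quad(r=0).$$
For $r>0$, giving $\ell$ the weight $w$ is the same as replacing it by $w^{-1/r}\ell$. So finitely supported descriptions give the barriers of [5], with the slacks as variables. The $r$-path consists of the interior minimizers of $B(y)-b^Ty/\mu$ for $\mu>0$.

A $\nu$-*self-concordant barrier* for $P$ is a convex $C^3$ function $F$ on $\operatorname{int}P$ that tends to infinity at the boundary and satisfies, along every line,
$$|F'''|\le2(F'')^{3/2},\qquad (F')^2\le\nu F''.$$
We use the following standard facts [15, Chapter 2]. We have $\nu\ge1$. Restriction to an affine subspace that meets $\operatorname{int}P$ gives a barrier with the same $\nu$. Finally,
$$u^T\nabla^2F(y)u\ge1\ \text{ if } y+u\notin\operatorname{int}P,\qquad \nabla F(y)^Tu\le\nu\ \text{ if } y+u\in P. \tag{2}$$

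We say that $F$ has *rank* $r$ if $F=\Psi\circ B$ for some description and some $C^3$ function $\Psi$ with $\Psi'>0$. Then $\nabla F$ is a positive multiple of $\nabla B$, so the central paths of $F$ are the $r$-paths of the description. We let $\nu_r(P)$ be the infimum of the parameters of such barriers, and $\infty$ if there are none.

The first lemma collects what follows from classical formulas.

**LEMMA 1:** *The number $\nu_r(P)$ is nonincreasing in $r>0$. It is at most $d$ if $r\ge d$. If $P$ is a polytope with $n$ facets, it is at most $n$ for every $r\ge0$.*

*Proof:* For $r'>r>0$, the function $\ell^{-r}$ is a constant multiple of
$$\int_0^\infty\Big(\frac{\ell+a}{1+a}\Big)^{-r'}\frac{a^{r'-r-1}}{(1+a)^{r'}}\,da.$$
Hence a barrier of rank $r$ also has rank $r'$. The second claim now follows from (1), since the logarithm of (1) is a $d$-self-concordant barrier [12].

Let $\ell_1,\dots,\ell_n$ be the facet inequalities. Multiply the identities $\Gamma(r/n)\ell_i^{-r/n}=\int_0^\infty e^{-t_i\ell_i}t_i^{r/n-1}dt_i$ and integrate along rays. This gives the well-known formula
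$$\prod_i\ell_i^{-r/n}=\mathbb E\Big(\sum_i\lambda_i\ell_i\Big)^{-r},$$
where $\lambda$ has the Dirichlet distribution with all parameters $r/n$. So $-\sum\ln\ell_i$ has every rank. □

For the upper bounds we pass to the cone $K=\{\lambda(1,y):\lambda\ge0,\ y\in P\}\subset\mathbb R^D$. The valid inequalities are the nonzero vectors $s$ of the dual cone $K^*$. For $x\in\operatorname{int}K$ put
$$\|u\|_x=\max_{s\in K^*\setminus\{0\}}\frac{|s^Tu|}{s^Tx}.$$
If $P$ is a polytope, the maximum is attained at a facet inequality.

The next lemma gives a condition for self-concordance that is linear in $\omega$. Its proof uses moment formulas of the kind used for the universal barrier in [12, 15].

**LEMMA 2:** *Let $r,\theta>0$. Suppose that a description satisfies*
$$\int\frac{(s^Tu)^2}{(s^Tx)^{r+2}}\,d\omega(s)\ge\theta\int\frac{d\omega(s)}{(s^Tx)^{r}}\qquad\text{whenever } x\in\operatorname{int}K,\ \|u\|_x=1. \tag{3}$$
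*Then $F=(\nu/r)\ln B$ is a $\nu$-self-concordant barrier for $P$, where $\nu=(r+3)^2/\theta$.*

*Proof:* Take $x=(1,y)$ and $u=(0,v)$ with $\|u\|_x=1$. Regard $z=s^Tu/s^Tx\in[-1,1]$ as a random variable under the probability measure proportional to $(s^Tx)^{-r}d\omega$. The derivatives of $g=\ln B$ at $y$ in the direction $v$ are
$$g'=-r\,\mathbb Ez,\qquad g''=r\,\mathbb Ez^2+r^2\operatorname{Var}z,$$
$$g'''=-2r\,\mathbb Ez^3-3r^2\operatorname{Cov}(z^2,z)-r^3\,\mathbb E(z-\mathbb Ez)^3.$$
Both $|\operatorname{Cov}(z^2,z)|$ and $|\mathbb E(z-\mathbb Ez)^3|$ are at most $2\operatorname{Var}z$. Hence $|g'''|\le2(r+3)g''$, and also $(g')^2\le rg''$. By (3) we have $g''\ge r\theta$, so $F''\ge(r+3)^2$. Both differential inequalities follow.

By homogeneity, $v^T\nabla^2F(y)v\ge\|(0,v)\|_x^2$ for every $v$. Fix an interior point $y^0$, and let $\bar y\in\partial P$. The second derivative of $F(y^0+t(\bar y-y^0))$ is then at least $(1-t)^{-2}$. So this function tends to infinity as $t\uparrow1$, uniformly in $\bar y$. □

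We shall obtain $\omega$ from the following duality statement.

**LEMMA 3:** *Suppose that for every nonempty finite family of triples $(x_j,u_j,\pi_j)$, with $x_j\in\operatorname{int}K$, $\|u_j\|_{x_j}=1$ and $\pi_j>0$, there is a nonzero $s\in K^*$ such that*
$$\sum_j\pi_j\frac{(s^Tu_j)^2}{(s^Tx_j)^{r+2}}\ge\theta\sum_j\frac{\pi_j}{(s^Tx_j)^{r}}. \tag{4}$$
*Then some description satisfies* (3).

*Proof:* Let $S$ be the set of unit vectors in $K^*$. By homogeneity, $s$ in (4) can be taken in $S$. Fix finitely many pairs $(x_j,u_j)$ and put
$$\psi_j(s)=(s^Tu_j)^2(s^Tx_j)^{-r-2}-\theta(s^Tx_j)^{-r}.$$
As $\omega$ ranges over the probability measures on $S$, the vectors $(\int\psi_j\,d\omega)_j$ form a compact convex set. If this set missed the nonnegative orthant, separation would give a nonzero $\pi\ge0$ with $\sum\pi_j\psi_j<0$ on $S$. This contradicts (4).

So any finite number of the conditions (3) can be met. Each condition is weakly closed, and the probability measures on $S$ form a weakly compact set. Hence all of them can be met. □

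## 3. PROPERTIES OF THE CONE OF VALID INEQUALITIES

Let $\varphi(s)=\int_Ke^{-s^Tx}dx$ be the characteristic function of $K^*$. Its connection with barriers is due to Güler [9]. For a nonnegative function $\Phi$ on $\operatorname{int}K^*$ define
$$(T\Phi)(s)=\int_{K^*}\varphi(s+s')\,\Phi(s')\,ds'.$$
For a half-line this is the operator of Hilbert's inequality [10, Chapter IX]. We need an estimate for $T$ that is uniform over all cones. It rests on the following lemma, whose proof is a standard use of complex analysis.

**LEMMA 4:** *Let $f$ and $g$ be continuous real functions on open sets $X,Y\subset\mathbb R^{d-1}$, and suppose that*
$$\Delta(\xi,\eta)=f(\xi)+g(\eta)+\xi^T\eta\ge0\quad\text{on }X\times Y.$$
*For $p>m$ and $\tau>0$, the kernel $\Gamma(p)(\tau+\Delta)^{-p}$ defines an operator between $L^2(Y)$ and $L^2(X)$ of norm at most $(2\pi)^m\Gamma(p-m)\,\tau^{m-p}$.*

*Proof:* Let $\psi$ and $\chi$ be integrable functions of $L^2$ norm 1, and put
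$$I(z)=z^m\iint e^{-z\Delta(\xi,\eta)}\psi(\xi)\chi(\eta)\,d\xi\,d\eta.$$
Since $\Delta\ge0$, this function is continuous for $\operatorname{Re}z\ge0$, holomorphic for $\operatorname{Re}z>0$, and $O(|z|^m)$.

For imaginary $z$ the factors $e^{-zf}$ and $e^{-zg}$ have modulus 1. Plancherel's theorem in $\mathbb R^{2m}$ then gives $|I(z)|\le(2\pi)^m$. By the Phragmén–Lindelöf principle the same bound holds in the half-plane. So for $\lambda>0$ the kernel $e^{-\lambda\Delta}$ has norm at most $(2\pi/\lambda)^m$. Now use
$$\Gamma(p)(\tau+\Delta)^{-p}=\int_0^\infty\lambda^{p-1}e^{-\lambda\tau}e^{-\lambda\Delta}\,d\lambda.\qquad\square$$

The threshold $m$ enters through the next lemma.

**LEMMA 5:** *Let $0<\sigma\le1$. Let $\Phi$ be positive and continuous on $\operatorname{int}K^*$, homogeneous of degree $-(m+\sigma)$, and bounded on the unit vectors. Then $(T\Phi)(s)\le C^d\sigma^{-2}\Phi(s)$ for at least one $s\in\operatorname{int}K^*$.*

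*Proof:* Choose a unit vector in $\partial K$ and a unit vector in $K^*$ orthogonal to it. After an orthogonal transformation they are $(0,0,1)$ and $(1,0,0)$ in $\mathbb R\times\mathbb R^{d-1}\times\mathbb R$. The first coordinate is then positive on $\operatorname{int}K$, and the last is positive on $\operatorname{int}K^*$.

The sections on which these coordinates equal 1 are open, convex and contain no line. They are invariant under adding positive multiples of $(0,0,1)$ and $(1,0,0)$ respectively. So they consist of the points
$$x=(1,\xi,f(\xi)+\alpha),\qquad s=(g(\eta)+\beta,\eta,1)\qquad(\xi\in X,\ \eta\in Y,\ \alpha,\beta>0),$$
where $f$ and $g$ are finite convex functions on open convex sets $X$ and $Y$. We have $s^Tx=\alpha+\beta+\Delta(\xi,\eta)>0$, so $\Delta\ge0$.

Regard homogeneous functions as functions of $(\eta,\beta)$ or $(\xi,\alpha)$, and put
$$[\Phi]=\sup_{\beta>0}\ \beta^{\sigma/2}\,\|\Phi(\cdot,\beta)\|_{L^2(Y)}.$$
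Fixing one $x$ gives $\beta\le\|x\|\,\|s\|$. Hence $\Phi$ is bounded by a multiple of $(1+\beta+\|\eta\|)^{-m-\sigma}$. The $L^2(\mathbb R^{2m})$ norm of the latter function is a multiple of $(1+\beta)^{-\sigma}$. Thus $0<[\Phi]<\infty$.

By Tonelli's theorem,
$$T\Phi(s)=\int_Ke^{-s^Tx}\hat\Phi(x)\,dx,\qquad\text{where }\ \hat\Phi(x)=\int_{K^*}e^{-s^Tx}\Phi(s)\,ds.$$
Integrating along rays gives
$$\hat\Phi(\xi,\alpha)=\iint\frac{\Gamma(m+2-\sigma)\,\Phi(\eta,\beta)}{(\alpha+\beta+\Delta)^{m+2-\sigma}}\,d\eta\,d\beta,\qquad 
T\Phi(\eta,\beta)=\iint\frac{\Gamma(m+\sigma)\,\hat\Phi(\xi,\alpha)}{(\alpha+\beta+\Delta)^{m+\sigma}}\,d\xi\,d\alpha.$$
Lemma 4 and Minkowski's inequality give
$$\|\hat\Phi(\cdot,\alpha)\|_{L^2}\le(2\pi)^m\Gamma(2-\sigma)[\Phi]\int_0^\infty\frac{\beta^{-\sigma/2}\,d\beta}{(\alpha+\beta)^{2-\sigma}}=(2\pi)^m\,\Gamma(1-\tfrac\sigma2)^2\,[\Phi]\,\alpha^{\sigma/2-1}.$$
For the second integral we use $\Gamma(\sigma)\int_0^\infty\alpha^{\sigma/2-1}(\alpha+\beta)^{-\sigma}d\alpha=\Gamma(\sigma/2)^2\beta^{-\sigma/2}$ in the same way. The result is
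$$[T\Phi]\le(2\pi)^{2m}\,\Gamma(\tfrac\sigma2)^2\,\Gamma(1-\tfrac\sigma2)^2\,[\Phi]\le(2\pi)^{2m}\pi^2\sigma^{-2}[\Phi].$$
So $T\Phi$ cannot exceed $2(2\pi)^{2m}\pi^2\sigma^{-2}\Phi$ everywhere. □

We also need some local geometry. For $s\in\operatorname{int}K^*$ put
$$U_s=\{v:s\pm v\in K^*\},\qquad V(s)=\operatorname{vol}U_s,\qquad |u|_s=\max_{v\in U_s}v^Tu,\qquad M(s)=s+\tfrac12U_s.$$
The set $M(s)$ is a Macbeath region [13]. If $s'\in M(s)$, then
$$s'-\tfrac12s\in K^*,\qquad \tfrac32s-s'\in K^*,\qquad U_{s'}\supset\tfrac12U_s. \tag{5}$$

As in polytope approximation [1], we compare the volume of this region with a polar volume. Let $L=\{x\in K:s^Tx\le1\}$. Then $\varphi(s)=D!\operatorname{vol}L$ and $(L-L)^\circ\subset U_s$. The Rogers–Shephard inequality [16] gives $\operatorname{vol}(L-L)\le4^D\operatorname{vol}L$. The Bourgain–Milman inequality [2] gives $\operatorname{vol}(L-L)\operatorname{vol}(L-L)^\circ\ge c^D/D!$. Consequently
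$$\varphi(s)\operatorname{vol}M(s)\ge C^{-d}. \tag{6}$$

Now we can prove (4).

**LEMMA 6:** *Let $0<\sigma\le1$, $\rho=m+2\sigma$ and $0<r\le\rho$. Suppose that a family as in Lemma 3 is divided into groups $J_1,\dots,J_N$, and that there are nonzero $w_i\in K^*$ with $|w_i^Tu_j|=w_i^Tx_j$ for $j\in J_i$. Then* (4) *holds for some $s\in\operatorname{int}K^*$, with*
$$1/\theta=C^{r+1}d^4\sigma^{-2}N^{1-r/\rho}.$$

*Proof:* Put $q=\rho/r\ge1$ and $\gamma=\sigma/D$. Define
$$\Pi_i(s)=\sum_{j\in J_i}\frac{\pi_j}{(s^Tx_j)^r},\qquad G_i(s)=\sum_{j\in J_i}\frac{\pi_j|u_j|_s^2}{(s^Tx_j)^{r+2}},$$
$$\Phi=V^\gamma\sum_i\Pi_i^q,\qquad H_i=V^\gamma G_i^q.$$
The function $V$ is continuous, homogeneous of degree $D$, and bounded on unit vectors. The $x_j$ are interior points. So $\Phi$ satisfies the assumptions of Lemma 5.

*An estimate along a ray.* Fix $i$ and $s$. Let $a(s)=\max\{t:s-tw_i\in K^*\}$, write $a=a(s)$, and put $s_t=s+(t-a)w_i$ for $t\ge a$. Then $a(s_t)=t$ and $tw_i\in U_{s_t}$. Hence $|u_j|_{s_t}\ge t\,w_i^Tx_j$ for $j\in J_i$. From
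$$(s^Tx_j)^{-r}=r(r+1)\int_a^\infty(t-a)\,(w_i^Tx_j)^2\,(s_t^Tx_j)^{-r-2}\,dt$$
we get $\Pi_i(s)\le r(r+1)\int_a^\infty G_i(s_t)\,dt/t$. Apply Jensen's inequality with the probability measure $(\gamma/q)(t/a)^{-\gamma/q}\,dt/t$. This gives
$$\Pi_i(s)^q\le A\int_a^\infty G_i(s_t)^q\Big(\frac ta\Big)^\gamma\frac{dt}t,\qquad A=\big(\rho(r+1)\big)^q\gamma^{1-q}.$$

The longest chord of $U_s$ parallel to $w_i$ is the central one, $[-a,a]w_i$. Moreover $U_{s_t}\supset U_s+[a-t,t-a]w_i$. So each such chord grows by a factor of at least $t/a$, and $V(s_t)\ge(t/a)V(s)$. Therefore
$$V(s)^\gamma\,\Pi_i(s)^q\le A\int_a^\infty H_i(s_t)\frac{dt}t. \tag{7}$$

*Replacing the ray by $T$.* Let $s'\in M(s_t)$. By (5),
$$G_i(s_t)\le9(3/2)^rG_i(s'),\qquad V(s_t)\le2^DV(s').$$
So $H_i(s_t)\le C^d9^qH_i(s')$. Also $\frac52s_t-(s+s')\in K^*$, so (6) gives $\varphi(s+s')\ge C^{-d}/\operatorname{vol}M(s_t)$. Averaging over $s'$, we find
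$$H_i(s_t)\le C^d9^q\int_{M(s_t)}\varphi(s+s')H_i(s')\,ds'.$$
By (5), $s'\in M(s_t)$ implies $t/2\le a(s')\le3t/2$. For a fixed $s'$, these values of $t$ have $dt/t$-measure at most $\ln3$. Substituting in (7) and summing over $i$ gives
$$\Phi\le C^d9^qA\;T\Big(\sum_iH_i\Big)\quad\text{on }\operatorname{int}K^*. \tag{8}$$

*Choosing a point.* If $\sum H_i\le\kappa\Phi$ everywhere, then (8) and Lemma 5 give $1\le C^d9^qA\sigma^{-2}\kappa$. Hence, with a larger $C$, there is an $s$ at which
$$\sum_i\Pi_i^q\le C^d9^qA\sigma^{-2}\sum_iG_i^q.$$
We take $q$-th roots, noting that $d/q\le4r$ and $(A\sigma^{-2})^{1/q}\le\rho(r+1)D\sigma^{-2}$. By Hölder's inequality,
$$\sum_i\Pi_i(s)\le C^{r+1}d^2\sigma^{-2}N^{1-1/q}\sum_iG_i(s). \tag{9}$$

*Perturbing the point.* Let $v$ be uniformly distributed in $U_s$, and put $s'=s+v/2$. Given $u$, choose $v^0\in U_s$ with $u^Tv^0=|u|_s$. The set $v^0/D+(1-1/D)U_s$ lies in $U_s$ and has at least a quarter of its volume. On half of this set we have $v^Tu\ge|u|_s/D$. Since $\mathbb Ev=0$, it follows that
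$$\mathbb E(s'^Tu)^2\ge\tfrac14\mathbb E(v^Tu)^2\ge\frac{|u|_s^2}{32D^2}.$$
By (5), the left side of (4) at $s'$ therefore has expectation at least $(2/3)^{r+2}\sum G_i(s)/(32D^2)$. On the other hand, $\sum\Pi_i(s')\le2^r\sum\Pi_i(s)$ for every $s'\in M(s)$. Together with (9), this shows that some $s'$ satisfies (4). □

## 4. UPPER BOUNDS AND PATH-FOLLOWING

### 4.1. The Barrier Parameter

The lemmas above combine as follows.

**THEOREM 1:** *Let $P\subset\mathbb R^d$ be a convex body.*

(a) *If $r>m$, then $\nu_r(P)\le C^d/\min\{1,r-m\}^2$.*

(b) *If $0<r\le m$ and $P$ is a polytope with $n$ facets, then $\nu_r(P)\le C^{r+1}d^4\,n^{1-r/m}\ln^2n$.*

*In both cases the bound is achieved by a multiple of $\ln B$.*

*Proof:* (a) By the proof of Lemma 1 we may assume $r\le m+2$. Apply Lemma 6 with $\sigma=(r-m)/2$, putting each triple in a group of its own. Then $\rho=r$, so $\theta$ does not depend on $N$. Lemmas 3 and 2 give the result.

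(b) Group the triples by a facet inequality at which $\|u_j\|_{x_j}$ is attained. Then $N\le n$. Take $\sigma=1/\ln n$, which is less than 1 because $n\ge3$. We have $r/m-r/\rho\le2\sigma/m\le4\sigma$, so $n^{1-r/\rho}\le e^4n^{1-r/m}$. Apply Lemmas 6, 3 and 2. □

### 4.2. Short Steps

Let $F$ be the multiple of $\ln B$ from Theorem 1, and let $\nu$ be its parameter. Normalize the objective so that $\max_Pb^Ty-\min_Pb^Ty=1$. The usual short-step method reads as follows.

**ALGORITHM 1:**

*Step 0:* $y:=$ the minimizer of $B$, $\ t:=0$;

*Step 1:* $t:=t+\frac5{36}\big(b^T\nabla^2F(y)^{-1}b\big)^{-1/2}$;

*Step 2:* $y:=y+\nabla^2F(y)^{-1}\big(tb-\nabla F(y)\big)$;

*Step 3:* go to Step 1.

For $0<\epsilon\le1/2$, its iterates are $\epsilon$-optimal after $O(\sqrt\nu\ln(\nu/\epsilon))$ iterations [14, Section 4.2]. The matrix $\nabla^2F$ is a multiple of $\nabla^2B-\nabla B\nabla B^T/B$. So each step combines $(\nabla^2B)^{-1}b$ and $(\nabla^2B)^{-1}\nabla B$, the two directions that make up the Newton step of [5].

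For a prescribed accuracy, finitely many redundant constraints suffice.

**THEOREM 2:** *Let $P$ and $r$ be as in Theorem 1, let $\nu$ be the bound given there, and let $0<\epsilon\le1/2$. There is a finitely supported description with the following property. For every normalized objective, Algorithm 1, applied to a fixed multiple of its $\ln B$, stays in $\operatorname{int}P$ and reaches an $\epsilon$-optimal point in $O(\sqrt\nu\ln(\nu/\epsilon))$ iterations.*

*Proof:* Approximate $\omega$ weakly by finitely supported measures. For a polytope we may include the facet inequalities, with weights tending to zero. The corresponding functions $B$ and their first two derivatives converge uniformly on compact subsets of $\operatorname{int}P$. Their minimizers converge too, since the limit is a strictly convex barrier.

Fix a number of iterations that gives accuracy $\epsilon/2$ for $\omega$. The normalized objectives form a compact set. So the iterates for $\omega$ stay in a compact subset of $\operatorname{int}P$, on which $\nabla^2F$ is positive definite. By induction on the iteration, the iterates for the approximations converge to them uniformly in $b$. Any sufficiently close approximation has the required property. □

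## 5. LOWER BOUNDS

Fix $r\ge0$ and integers $k\ge1$ and $d_0\ge2$. In this section constants may depend on $r$, $k$, $d_0$ and $d$. Let
$$Z=\{p\in\mathbb R^{d_0}:\|p\|=1,\ \|p\|_\infty\le\tfrac45\}.$$
For small $h>0$ choose a set $\Lambda=-\Lambda\subset Z$ of $N$ points, at mutual distances at least $h$, with $ch^{1-d_0}\le N\le Ch^{1-d_0}$. For $S\subset Z$ put
$$Q_S=\{y:\|y\|_\infty\le1,\ p^Ty\le1\text{ for all }p\in S\}.$$
Let $Q$ be either $Q_\Lambda$ or $Q_Z$. In both cases $Q$ contains the unit ball. Its boundary contains $\Lambda$, and also a segment of length $2/5$ in each coordinate direction, centered at a coordinate unit vector.

Our example is the join of $k$ copies of $Q$:
$$P=\Big\{(t_i,y_i)_{i=1}^k:\ t_i\ge0,\ \sum_i t_i=1,\ y_i\in t_iQ\Big\}.$$
It has dimension $k(d_0+1)-1$. For $Q=Q_\Lambda$ it has at most $k(N+2d_0)$ facets. For $k=1$ it is $Q$ itself.

The next lemma finds a slice of $P$ on which one copy of $Q$ has, in effect, only rank $r/k$ at its disposal.

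**LEMMA 7:** *Suppose that $P$ has a $\nu$-self-concordant barrier of rank $r$, and let $0<\delta\le1/4$. Then the product $Q^k$ has such a barrier $F=\Psi\circ B$ whose description consists of inequalities $\ell(y)=1-\sum a_i^Ty_i$ with $\sum\|a_i\|\le1$, and satisfies*
$$\int_{\|a_1\|\ge1-R}\|a_1\|^2\,d\omega\le2^{r+2}R^{\,r-r/k}\,W\qquad(\delta\le R\le1). \tag{10}$$
*Here $a=(a_1,\dots,a_k)$ and $W=\int\|a\|^2d\omega$.*

*Proof:* A valid inequality for $P$ has the form $\sum(\lambda_it_i-v_i^Ty_i)$ with $\|v_i\|\le\lambda_i$. Let $\omega_0$ be the given description, and for $t>0$ put
$$W(t)=\int\frac{\sum_it_i^2\|v_i\|^2}{(\lambda^Tt)^{r+2}}\,d\omega_0.$$
The function $W(t)\prod t_i^{r/k}$ is continuous and homogeneous of degree 0. Let $t$ maximize it subject to $\min t_i\ge\delta\max t_i$. We may assume that $\sum t_i=1$ and that $t_1$ is the largest coordinate. For $\delta\le R\le1$, the point $t^R=(Rt_1,t_2,\dots,t_k)$ satisfies the same constraint. Hence $W(t^R)\le R^{-r/k}W(t)$.

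Restrict the barrier to the slice with this $t$, and substitute $t_iy_i$ for $y_i$. The slice becomes $Q^k$. Divide each inequality by $\lambda^Tt$ and multiply its weight by $(\lambda^Tt)^{-r}$. This changes $B$ by at most an additive constant. We obtain $a_i=t_iv_i/\lambda^Tt$ and $W=W(t)$.

If $\|a_1\|\ge1-R$, then $\lambda_1t_1\ge(1-R)\lambda^Tt$, and so $\lambda^Tt^R\le2R\,\lambda^Tt$. Thus $W(t^R)$ is at least $R^2(2R)^{-r-2}$ times the left side of (10). □

From now on we work with this barrier on $Q^k$. We have
$$\nabla B=\int a\,\ell^{-r-1}d\omega,\qquad \nabla^2B=(r+1)\int aa^T\ell^{-r-2}d\omega.$$
If the Hessian were singular, $B$ would be constant along a line, and $F$ would not be a barrier. So $B$ is strictly convex and $W>0$. Choose a coordinate unit vector $e$ with $\int(a^Te)^2d\omega\ge W/(kd_0)$. Since $\ell\le C$ on $Q^k$,
$$e^T\nabla^2B(y)e\ge cW\qquad\text{for all }y\in\operatorname{int}Q^k. \tag{11}$$

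The segments in the boundary limit what can be gained from the choice of $\Psi$.

**LEMMA 8:** *Let $\bar B$ be a value of $B$, and let $0<\tau\le2/15$. If the set $L=\{B\le\bar B\}$ contains a segment of length $3\tau$ parallel to $e$, then $\Psi'(\bar B)\le C\nu/(\tau^2W)$.*

*Proof:* The set $L$ is a sublevel set of $F$, so it is a compact subset of $\operatorname{int}Q^k$. The boundary of $Q^k$ contains a segment of length $3\tau$ parallel to $e$. Translate the line through the first segment until it contains the second. By convexity, every intermediate line meets $Q^k$ in length at least $3\tau$.

The length of the intersection with $L$ goes from at least $3\tau$ to zero. It varies continuously, because $L$ is strictly convex. So $L$ has a chord $[y,y']$ of length $\tau$ on one of these lines, and $B(y)=B(y')=\bar B$. After interchanging the end points if necessary, $2y'-y\in Q^k$.

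By (11), $\nabla B(y')^T(y'-y)\ge c\tau^2W$. By (2), $\Psi'(\bar B)\,\nabla B(y')^T(y'-y)\le\nu$. □

We identify $p\in\Lambda$ with the point $(p,0,\dots,0)$ of $Q^k$. The last lemma provides many points near the boundary at which Lemma 8 applies.

**LEMMA 9:** *If $h$ is small enough, there is a set $\Lambda'\subset\Lambda$ of at least $N/4$ points with the following property. For each $p\in\Lambda'$ there is a vector $z_p\in\{0,\pm e/2\}$, with zero first block, such that $y_p=(1-\delta)p+z_p$ satisfies*
$$p^T\nabla B(0)\le0,\qquad \Psi'(B(y_p))\le C\nu/W.$$

*Proof:* Since $\Lambda=-\Lambda$, at least $N/2$ points satisfy the first inequality. We consider only these.

If $e$ is outside the first block, choose the sign in $z_p=\pm e/2$ that gives the larger value of $B$. The set $\{B\le B(y_p)\}$ then contains a unit segment parallel to $e$, and Lemma 8 applies.

If $e$ is in the first block, take $z_p=0$, and keep the points $p$ for which $B(y_p)$ is at least the median. For each of them, $\{B\le B(y_p)\}$ contains at least $N/4$ points of $(1-\delta)\Lambda$. Comparing areas of disjoint spherical caps shows that a slab of width $w$ contains at most $C\sqrt{w+h}\,N$ points of $\Lambda$. So for small $h$, the convex hull of any $N/4$ points of $\Lambda$ has width at least $c$ in every direction of $\mathbb R^{d_0}$. By John's ellipsoid theorem it contains a ball of radius $c$. Again Lemma 8 applies. □

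Now we state the lower bound.

**THEOREM 3:** *Let $r\ge0$, and let $k\ge1$ and $d_0\ge2$ be integers with $k(d_0+1)\le d+1$. There is a constant $c=c(d,r)>0$ such that, for all sufficiently large $n$,*
$$\nu_r(d,n)\ge\frac{c\,n^\alpha}{\ln^3n},\qquad \alpha=\min\Big\{1-\frac{2r}{k(d_0-1)},\ \frac k{k+r}\Big\}.$$
*If $r<m$, some convex body in $\mathbb R^d$ has no self-concordant barrier of rank $r$.*

*Proof:* Suppose that $P$ has a $\nu$-self-concordant barrier of rank $r$. We show that, for small $h$,
$$\nu\ge cN^\alpha/\ln^3N. \tag{12}$$
We may assume $\nu\le N$. Apply Lemmas 7 and 9 with
$$\delta=\min\{h^2,\ 1/(\nu\ln^3N)\}.$$

Let $p\in\Lambda'$ and $f(t)=F(z_p+tp)$. By (2), $f'(0)\ge-\nu$ and $f''(t)\ge(1-t)^{-2}$. Hence $f'(1-\delta)\ge1/\delta-1-\nu\ge1/(2\delta)$. By Lemma 9,
$$\frac{cW}{\nu\delta}\le p^T\big(\nabla B(y_p)-\nabla B(0)\big)=\int a_1^Tp\,\big(\ell(y_p)^{-r-1}-1\big)\,d\omega. \tag{13}$$

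We bound the integral from above. If $\|a_1\|\le1/2$, then $\ell(y_p)\ge1/4$ and the integrand is at most $C\|a\|^2$. These inequalities contribute at most $CW$.

For the other inequalities put $\hat a=a_1/\|a_1\|$. The integrand is at most $C\ell(y_p)^{-r-1}$, and
$$\ell(y_p)\ge\tfrac12(1-\|a_1\|)+\|a_1\|\big(1-(1-\delta)\max\{\hat a^Tp,0\}\big)\ge c\max\{1-\|a_1\|,\ \delta,\ \|p-\hat a\|^2\}.$$
Divide these inequalities into classes according to the number $R\in\{1,\frac12,\frac14,\dots\}$ with
$$R/2<\max\{1-\|a_1\|,\delta\}\le R.$$
There are at most $C\ln N$ classes. By (10), the class of $R$ has measure at most $CR^{r-r/k}W$. With $\beta=1+r/k$, its members satisfy
$$\ell(y_p)^{-r-1}\le CR^{\,r/k-r}\max\{\delta,\|p-\hat a\|^2\}^{-\beta}.$$

At most one point of $\Lambda$ is closer than $h/2$ to $\hat a$. For $h/2\le\varrho\le2$, at most $C(\varrho/h)^{d_0-1}$ points lie at a distance between $\varrho$ and $2\varrho$. The quantity $(\varrho/h)^{d_0-1}\varrho^{-2\beta}$ is largest at an end of this range. Summing over dyadic $\varrho$ and using $\delta\le h^2$, we get
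$$\sum_{p\in\Lambda}\max\{\delta,\|p-\hat a\|^2\}^{-\beta}\le C(\delta^{-\beta}+N)\ln N.$$
So summing (13) over $\Lambda'$ and dividing by $W$ gives
$$\frac N{\nu\delta}\le C(\delta^{-\beta}+N)\ln^2N.$$
The left side is at least $N\ln^3N$. For large $N$ it absorbs the second term on the right, and we are left with
$$\nu\ln^2N\ge cN\delta^{r/k}.$$
If $\delta=h^2$, the right side is at least $cN^{1-2r/(k(d_0-1))}$. Otherwise $(\nu\ln^3N)^{1+r/k}\ge cN$. This proves (12).

For the first claim, take $Q=Q_\Lambda$ and choose $h$ so that $N\ge cn$ and $k(N+2d_0)+2d\le n$. If $\dim P<d$, take the product of $P$ with a cube. A barrier of rank $r$ for the product restricts to one for $P$.

For the second claim, take $k=1$, $d_0=d$ and $P=Q_Z$. This body does not depend on $h$, and $\alpha>0$ because $r<m$. Letting $h\downarrow0$ in (12) gives a contradiction. □

Two choices of $k$ give the statements in the introduction.

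**COROLLARY 1:** *Fix $d\ge2$ and $0\le r\le m$. If $r=0$ or $r\ge m-1$, then*
$$\nu_r(d,n)=n^{1-2r/(d-1)+o(1)}.$$
*If $d\ge3$, then for every such $r\in[0,m]$,*
$$n^{1-4r/(d-2)-o(1)}\le\nu_r(d,n)\le n^{1-2r/(d-1)+o(1)}.$$

*Proof:* The upper bounds come from Lemma 1 and Theorem 1. For the first lower bound take $k=1$ and $d_0=d$. The assumption on $r$ is equivalent to $1-r/m\le1/(1+r)$. For the second take $d_0=3$ and $k=\lfloor(d+1)/4\rfloor\ge(d-2)/4$. Then $\alpha=1-r/k$. □

## 6. CONCLUDING REMARKS

For a fixed list of constraints, the bounds of [5] become worse as the rank grows. For the best description the order is reversed. In fixed dimension the worst-case parameter falls from $n^{1-o(1)}$ at rank 0 to a constant above rank $(d-1)/2$.

Our descriptions come from separation and compactness. We give no efficient construction, and no bound on the number of constraints in Theorem 2. So we do not obtain a faster algorithm for linear programming. The lower bounds concern the barrier parameter, and not the iteration count of every method that follows an $r$-path.

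Three questions remain open. At the critical rank we have only $\nu_m(d,n)=O(\ln^2n)$ for fixed $d$, and we do not know whether this quantity is bounded. For $0<r<(d-3)/2$ the exact exponent of $n$ is undetermined. Finally, the bound in Theorem 1(a) is exponential in $d$, whereas rank $d$ gives parameter $d$. We do not know whether a parameter polynomial in $d$ is possible at ranks close to $d/2$.

## REFERENCES

1. R. ARYA, S. ARYA, G. D. DA FONSECA and D. M. MOUNT, Optimal Bound on the Combinatorial Complexity of Approximating Polytopes, *ACM Transactions on Algorithms*, 2022, *18*.
2. J. BOURGAIN and V. D. MILMAN, New Volume Ratio Properties for Convex Symmetric Bodies in $\mathbb R^n$, *Inventiones Mathematicae*, 1987, *88*, pp. 319-340.
3. S. BUBECK and R. ELDAN, The Entropic Barrier: a Simple and Optimal Universal Self-Concordant Barrier, arXiv:1412.1587, 2014.
4. C. W. CARROLL, The Created Response Surface Technique for Optimizing Nonlinear Restrained Systems, *Operations Research*, 1961, *9*, pp. 169-184.
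5. D. DEN HERTOG, C. ROOS and T. TERLAKY, Inverse Barrier Methods for Linear Programming, *RAIRO Recherche opérationnelle*, 1994, *28*, pp. 135-163.
6. A. DEZA, E. NEMATOLLAHI and T. TERLAKY, How Good are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds, *Mathematical Programming*, 2008, *113*, pp. 1-14.
7. R. M. DUDLEY, Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *Journal of Approximation Theory*, 1974, *10*, pp. 227-236.
8. A. V. FIACCO and G. P. MCCORMICK, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.
9. O. GÜLER, Barrier Functions in Interior Point Methods, *Mathematics of Operations Research*, 1996, *21*, pp. 860-885.
10. G. H. HARDY, J. E. LITTLEWOOD and G. PÓLYA, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
11. Y. T. LEE and A. SIDFORD, Solving Linear Programs with Sqrt(rank) Linear System Solves, arXiv:1910.08033, 2019.
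12. Y. T. LEE and M.-C. YUE, Universal Barrier is $n$-Self-Concordant, *Mathematics of Operations Research*, 2021, *46*; arXiv:1809.03011.
13. A. M. MACBEATH, A Theorem on Non-Homogeneous Lattices, *Annals of Mathematics*, 1952, *56*, pp. 269-293.
14. Yu. NESTEROV, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.
15. Yu. NESTEROV and A. NEMIROVSKII, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.
16. C. A. ROGERS and G. C. SHEPHARD, The Difference Body of a Convex Body, *Archiv der Mathematik*, 1957, *8*, pp. 220-233.
17. M. J. TODD, Interior-Point Algorithms for Semi-Infinite Programming, *Mathematical Programming*, 1994, *65*, pp. 217-245.
18. L. TUNÇEL and M. J. TODD, Asymptotic Behavior of Interior-Point Methods: A View from Semi-Infinite Programming, *Mathematics of Operations Research*, 1996, *21*, pp. 354-381.
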